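# On Discounted Policy Gradient Methods Without a Time Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

When episodes have a time limit, the discounted approximation of the policy gradient inherits the guarantees of gradient ascent if $1-\gamma$ shrinks in proportion to the step size. Without a time limit, we show that the agent can learn to prolong its episodes faster than the discount horizon grows, and the guarantee fails even with a single state. We determine exactly which nondecreasing discount schedules restore it: $1-\gamma$ must be superexponentially small in the accumulated step size along a subsequence, and in the square root of the accumulated step size throughout. For tabular softmax policies, the success of slow annealing is governed by the sign of the optimal value at states where termination can be put off forever.

## 1 Introduction

Most implementations of *policy gradient methods* discount future rewards but give equal weight to all visited states. The resulting update direction, the *discounted approximation*, differs from the gradient of the discounted objective (Thomas, 2014) and need not be a gradient at all (Nota and Thomas, 2020). Nota (2022) justified it as an approximation to the gradient of the undiscounted objective $J$. Its bias is $O(1-\gamma)$, so annealing the discount factor with $1-\gamma_i=O(\alpha_i)$, where $\alpha_i$ is the step size, drives $\nabla J$ to zero.

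That argument assumes a fixed time limit. The bias bounds of Wu et al. (2022) and Wang et al. (2025) allow random episode lengths, but require every policy to terminate, so the mean length is still uniformly bounded. This excludes any task in which the agent can pass, wait, or walk in a circle for free. In such a task every softmax policy terminates, yet episodes can be made arbitrarily long. Lee and Ryu (2025) analyzed projected and natural policy gradient methods in this setting with $\gamma=1$. With $\gamma<1$, it is familiar that an agent prefers to defer a loss. Annealing therefore sets up a race between the discount horizon and the episode length. How fast must the horizon grow to win?

In this paper, we answer this question exactly. Put $\sigma_i=\sum_{j<i}\alpha_j$ and $\ell_i=\ln\frac1{1-\gamma_i}$. Convergence is guaranteed if and only if $\limsup \ell_i/\sigma_i=\infty$ and $\ell_i/\sqrt{\sigma_i}\to\infty$ (Theorem 2). With polynomial step sizes, this rules out every polynomial discount schedule. When the race is lost, a tabular agent can end up choosing actions with probability inversely proportional to their *immediate* cost, although $\gamma_i\to1$ (Theorem 1). Finally, we give a sign criterion for global convergence of tabular softmax policies under slow annealing (Theorem 3).

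## 2 Background

### 2.1 Notation

A *Markov decision process* (MDP) has a set $\mathcal S$ of $n$ nonterminal states, a finite action set $\mathcal A$, expected rewards $r(s,a)$, an initial distribution $d_0$, and transition probabilities $P(s'|s,a)$. These sum to at most one over $\mathcal S$, and the remainder is the probability that the episode ends. A stationary policy $\pi$ induces a substochastic matrix $P_\pi$ and a reward vector $r_\pi$. The letter $f$ denotes a deterministic stationary policy.

**Assumption 1.** Termination is reachable from every state, and
$$V_{\max}:=\max_{f,s}\sum_{t\ge0}\big(P_f^t|r_f|\big)(s)<\infty .$$

The finiteness condition is essentially that of Lee and Ryu (2025). It holds if all policies terminate, and also if rewards are paid only at termination.

**Assumption 2.** Each $\pi_\theta(a|s)$ is positive, and $\ln\pi_\theta(a|s)$ is twice continuously differentiable in $\theta$, with gradient norm at most $L_\pi$ and bounded Hessian.

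Under these assumptions every $\pi_\theta$ terminates almost surely. Let $d^\theta(s)$ be the expected number of visits to $s$, let $\mu^\theta(s,a)=d^\theta(s)\pi_\theta(a|s)$, and let $\tau(\theta)=\sum_sd^\theta(s)$ be the *mean episode length*. For $\gamma\in[0,1]$, define
$$V^\theta_\gamma=(I-\gamma P_{\pi_\theta})^{-1}r_{\pi_\theta},\qquad Q^\theta_\gamma=r+\gamma PV^\theta_\gamma,\qquad A^\theta_\gamma(s,a)=Q^\theta_\gamma(s,a)-V^\theta_\gamma(s).$$
The objective is $J(\theta)=d_0\cdot V_1^\theta$. We write $V^\theta_\gamma[g]$ for the value function when $r$ is replaced by another function $g$.

### 2.2 The Discounted Approximation

The discounted approximation is
$$\hat\nabla(\theta,\gamma)=\sum_{s,a}\mu^\theta(s,a)\,Q^\theta_\gamma(s,a)\,\nabla\ln\pi_\theta(a|s).$$
Let $d^\theta_\gamma=\gamma d_0+(1-\gamma)d^\theta$. As a row vector, this equals $d^\theta(I-\gamma P_{\pi_\theta})$. Multiplying the Bellman equation and its derivative by $d^\theta$ gives the identities used by Nota (2022), without any time limit (see also Nota and Thomas, 2020; Tang et al., 2021):
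$$J(\theta)=\sum_sd^\theta_\gamma(s)V^\theta_\gamma(s),\qquad \hat\nabla(\theta,\gamma)=\sum_sd^\theta_\gamma(s)\nabla V^\theta_\gamma(s).\tag{1}$$
The *error vector* is therefore
$$w(\theta,\gamma):=\nabla J(\theta)-\hat\nabla(\theta,\gamma)=(1-\gamma)\sum_sV^\theta_\gamma(s)\nabla d^\theta(s).\tag{2}$$

The *tabular softmax* policy $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ satisfies Assumption 2. For this policy,
$$\hat\nabla(\theta,\gamma)(s,a)=\mu^\theta(s,a)A^\theta_\gamma(s,a),\tag{3}$$
and these components sum to zero at each state.

### 2.3 Annealing Schedules

We study the method
$$\theta_{i+1}=\theta_i+\alpha_i\hat\nabla(\theta_i,\gamma_i).$$
A subscript $i$, as in $V_i$, $A_i$ or $w_i$, means evaluation at $(\theta_i,\gamma_i)$.

**Assumption 3.** The step sizes are positive, $\sum\alpha_i=\infty$, and $\sum\alpha_i^2<\infty$. The discount factors $\gamma_i\in[0,1]$ are nondecreasing and tend to $1$.

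Assumptions 1–3 are in force throughout. Recall that $\sigma_i=\sum_{j<i}\alpha_j$ and $\ell_i=\ln\frac1{1-\gamma_i}\in[0,\infty]$. The conclusion that Nota (2022) obtains from a time limit and $1-\gamma_i=O(\alpha_i)$ is
$$J(\theta_i)\text{ converges}\quad\text{and}\quad\nabla J(\theta_i)\to0.\tag{4}$$

## 3 Bias Without a Time Limit

We first need bounds that remain valid as $\tau(\theta)\to\infty$. We use a determinant expansion of the kind that underlies entrywise perturbation bounds for Markov chains (O'Cinneide, 1993; Solan, 2003) and value formulas for stochastic games (Attia and Oliu-Barton, 2019).

For $B\subseteq\mathcal S$, let $P_{f,B}$ be $P_f$ with the rows in $B$ set to zero. Fix a state $s$ and a function $g$ on $\mathcal S\times\mathcal A$. Let $D_{f,B}=\det(I-P_{f,B})$, and let $N_{f,B}$ be the same determinant with column $s$ replaced by $g_f$.

**Lemma 1.** *Draw each $f(s')$ from $\pi_\theta(\cdot|s')$ and put each state in $B$ with probability $1-\gamma$, all independently. Then*
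$$V^\theta_\gamma[g](s)=\frac{\mathbb E[N_{f,B}]}{\mathbb E[D_{f,B}]}.$$
*Moreover, $D_{f,B}\ge0$, and $N_{f,B}\ge0$ if $g\ge0$. If $\sum_tP_f^t|g_f|\le C$ for every $f$, then $|N_{f,B}|\le CD_{f,B}$.*

*Proof.* The rows of the augmented matrix $[\,I-P_{f,B}\mid g_f\,]$ are independent, and its mean is $[\,I-\gamma P_{\pi_\theta}\mid g_{\pi_\theta}\,]$. Determinants are linear in each row, so the formula is Cramer's rule.

For $0\le\beta<1$, the matrix $I-\beta P_{f,B}$ has positive determinant, and its inverse lies entrywise between $0$ and $\sum_tP_f^t$. The remaining claims thus hold with $\beta P_{f,B}$ in place of $P_{f,B}$. Let $\beta\to1$. ∎

**Lemma 2.** *Let $\kappa=2nL_\pi$ and $G=\kappa V_{\max}$. There is a constant $L$ such that, for all $\theta$, $\gamma$ and $s$, we have $|V_\gamma^\theta(s)|\le V_{\max}$, $\|\nabla^2V_\gamma^\theta(s)\|\le L$, and*
$$\|\nabla\ln\tau(\theta)\|\le\kappa,\qquad \|w(\theta,\gamma)\|\le G(1-\gamma)\tau(\theta),\qquad\|\hat\nabla(\theta,\gamma)\|\le G.$$

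*Proof.* For $g\ge0$, the numerator and denominator in Lemma 1 each have the form $Z=\sum_fz_fe^{\psi_f(\theta)}$, where $z_f\ge0$ and $\psi_f=\sum_{s'}\ln\pi_\theta(f(s')|s')$. Unless $Z\equiv0$, the gradient of $\ln Z$ is a weighted average of the $\nabla\psi_f$. Its Hessian is a weighted average of the $\nabla^2\psi_f$ plus a covariance matrix of the $\nabla\psi_f$. Hence, for a constant $\kappa'$ independent of $\theta$, $\gamma$ and $g\ge0$,
$$\|\nabla V^\theta_\gamma[g](s)\|\le\kappa V^\theta_\gamma[g](s),\qquad\|\nabla^2V^\theta_\gamma[g](s)\|\le\kappa'V^\theta_\gamma[g](s).$$
Lemma 1 gives $V^\theta_\gamma[|r|]\le V_{\max}$. Splitting $r$ into positive and negative parts proves the first two claims.

Taking $\gamma=1$ and letting $g$ be the indicator of a state gives $\|\nabla d^\theta(s)\|\le\kappa d^\theta(s)$. Together with (2), this proves the next two claims.

For the last claim, we use the second identity in (1), and then the first with reward $|r|$:
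$$\|\hat\nabla(\theta,\gamma)\|\le\kappa\sum_sd^\theta_\gamma(s)V^\theta_\gamma[|r|](s)=\kappa\, d_0\cdot V^\theta_1[|r|]\le G.\qquad∎$$

The bias is thus controlled by the ratio of the episode length to the discount horizon. The episode length, in turn, grows at most exponentially:
$$\ln\tau(\theta_i)\le\ln\tau(\theta_0)+\kappa G\sigma_i.\tag{5}$$
We next show that exponential growth occurs.

## 4 Stalling

Add to an MDP an action *wait* that leaves the state unchanged and pays nothing. This preserves Assumption 1. Let $h(s)$ be the log-odds of waiting at $s$, and let $q(\cdot|s)$ be the policy conditioned on not waiting. The objective $J$ depends only on $q$. Solving the Bellman equation at $s$ gives
$$V_\gamma(s)=\rho(s)\sum_{a\ne\text{wait}}q(a|s)Q_\gamma(s,a),\qquad\rho(s)=\frac1{1+(1-\gamma)e^{h(s)}}.\tag{6}$$

**Theorem 1.** *Take an MDP with $d_0(s)\ge d_{\min}>0$ and costs $c(s,a):=-r(s,a)\ge c_{\min}>0$. Add the wait action and use tabular softmax policies. Suppose that $\limsup\ell_i/\sigma_i<d_{\min}c_{\min}$. Then there is an $H$ such that, from every $\theta_0$ with $\min_sh_0(s)\ge H$,*
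$$q_i(a|s)\longrightarrow\frac{1/c(s,a)}{\sum_{b\neq\text{wait}}1/c(s,b)}.$$

*Proof.* Choose $0<\beta<\lambda<d_{\min}c_{\min}$ and $C$ such that $\ell_i\le C+\beta\sigma_i$ for all $i$. Choose $H$ such that $V_{\max}e^{C-H}\le c_{\min}-\lambda/d_{\min}$.

We show by induction that $h_i(s)\ge H+\lambda\sigma_i$ for all $s$. Since $Q_1\le Q_\gamma\le0$, the sum in (6) lies in $[-V_{\max},0]$. The induction hypothesis therefore gives, for $a\ne\text{wait}$,
$$|A_i(s,a)+c(s,a)|\le\|V_i\|_\infty\le V_{\max}e^{C-H-(\lambda-\beta)\sigma_i}.$$
In particular, $A_i(s,a)\le-\lambda/d_{\min}$. Let $\bar\mu_i(s)\ge d_{\min}$ be the expected number of non-waiting actions taken at $s$. By (3), the logit of $a$ changes by $\alpha_i\bar\mu_i(s)q_i(a|s)A_i(s,a)$. So every non-waiting logit falls, and the waiting logit rises by at least $\lambda\alpha_i$. This completes the induction and shows that $A_i(s,a)\to-c(s,a)$.

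Fix $s$ and omit it from the notation. For non-waiting actions $a$ and $b$, let $y_i=\ln\frac{q_i(a)c(a)}{q_i(b)c(b)}$. Then
$$y_{i+1}-y_i=-\alpha_i\bar\mu_iq_i(a)c(a)\big[1+o(1)-e^{-y_i}(1+o(1))\big].$$
Fix $\varepsilon>0$. If $i$ is large and $y_i\ge\varepsilon$, this increment is at most $-\tfrac12\alpha_id_{\min}c_{\min}q_i(a)(1-e^{-\varepsilon})$. A symmetric statement holds if $y_i\le-\varepsilon$. All increments tend to zero by Lemma 2, so $y_i$ is bounded for every pair $a,b$. Hence $q_i$ is bounded away from zero. Since $\sum\alpha_i=\infty$, it follows that $|y_i|\le2\varepsilon$ eventually. Thus $y_i\to0$. ∎

The initial $q$ is arbitrary, so the method can discard a nearly optimal policy. In an acyclic shortest path problem with unit costs, the limit is the uniform random walk. The balancing of the logits resembles that of support vector weights under gradient descent on separable data (Soudry et al., 2018).

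A large initial waiting probability is not always needed.

**Example 1.** Take one state with the wait action and two terminating actions of costs $4$ and $6$. Start from the uniform policy, and let $\alpha_i=1-\gamma_i=(i+1)^{-p}$ with $\frac12<p\le1$. This schedule meets all the conditions of Nota (2022).

We have $h_0-\ell_0=-\ln2$. Whenever $h_i-\ell_i\ge-\ln2$, Equation 6 gives $\rho_i\le\frac23$ and $V_i\ge-4$. Then neither terminating logit rises, and the waiting logit rises by at least $4(1-\rho_i)\alpha_i\ge\frac43\alpha_i$. Since $\ell_{i+1}-\ell_i\le\alpha_i$, we get $h_i-\ell_i\to\infty$ and $V_i\to0$.

The last paragraph of the proof above now gives $q_i\to(\frac35,\frac25)$. Hence $J(\theta_i)\to-4.8$, whereas $\sup J=-4$. The derivative of $J$ with respect to the cheaper action's logit tends to $\frac{12}{25}$, so (4) fails.

## 5 Convergence for General Policies

We can now characterize the schedules that work. The first condition below lets the discount horizon overtake the episode length. After that, the method is close to gradient ascent on a bounded function, which travels only $O(\sqrt{\sigma_i})$. The second condition then keeps the horizon ahead. Neither condition implies the other.

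**Theorem 2.** *Fix a schedule satisfying Assumption 3. Conclusion (4) holds for every MDP and policy class satisfying Assumptions 1 and 2, and for every $\theta_0$, if and only if*
$$\limsup_{i\to\infty}\frac{\ell_i}{\sigma_i}=\infty\qquad\text{and}\qquad\lim_{i\to\infty}\frac{\ell_i}{\sqrt{\sigma_i}}=\infty.$$
*If either condition fails, there is an example with one state and three actions in which $\nabla J(\theta_i)\not\to0$.*

*Proof.* **Sufficiency.** We have $2\nabla J\cdot\hat\nabla=\|\nabla J\|^2+\|\hat\nabla\|^2-\|w\|^2$. For $\alpha_i\le1/(2L)$, Taylor's theorem therefore gives
$$J(\theta_{i+1})-J(\theta_i)\ge\frac{\alpha_i}2\|\nabla J(\theta_i)\|^2+\frac{\alpha_i}4\|\hat\nabla_i\|^2-\frac{\alpha_i}2\|w_i\|^2.\tag{7}$$
Let $E=8V_{\max}+3G^2$ and $K=1+\kappa\sqrt E$. By (5) and the first condition, there are arbitrarily large $m$ with $\ell_m\ge2\ln\tau(\theta_m)$. Choose one such that $\ell_i\ge2K\sqrt{\sigma_i}$ and $\alpha_i\le\min\{1,1/(2L)\}$ for all $i\ge m$. Since $\ell_i$ is nondecreasing,
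$$\ell_i\ge\ln\tau(\theta_m)+K\sqrt{\sigma_i}\qquad(i\ge m).$$

We claim that $\|w_i\|\le Ge^{-\sqrt{\sigma_i}}$ for all $i\ge m$. Suppose this holds at the indices $m\le j<i$. Then
$$\sum_{j=m}^{i-1}\alpha_j\|w_j\|^2\le G^2\Big(1+\int_0^\infty e^{-2\sqrt x}\,dx\Big)=\frac32G^2.$$
Summing (7) and using $|J|\le V_{\max}$ gives $\sum_{j=m}^{i-1}\alpha_j\|\hat\nabla_j\|^2\le E$. By the Cauchy–Schwarz inequality, $\|\theta_i-\theta_m\|\le\sqrt{E\sigma_i}$. Lemma 2 now gives $\ln\tau(\theta_i)-\ell_i\le-\sqrt{\sigma_i}$, and with it the claim at $i$.

It follows that $\sum\alpha_i\|w_i\|^2<\infty$. We finish in the standard way (cf. Bertsekas and Tsitsiklis, 2000). By (7), $J(\theta_i)$ converges and $\sum\alpha_i\|\nabla J(\theta_i)\|^2<\infty$. The gradient changes by at most $LG\alpha_j$ in step $j$. So if $\|\nabla J(\theta_i)\|\ge2\varepsilon$, the tail of this series from $i$ onward is at least $\varepsilon^3/(LG)$. This can happen for only finitely many $i$, which proves (4).

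**Necessity of the first condition.** Suppose $\limsup\ell_i/\sigma_i<c<\infty$. Apply Theorem 1 to one state with terminating actions of costs $c$ and $2c$. Then $q_i\to(\frac23,\frac13)$, and one component of $\nabla J(\theta_i)$ tends to $2c/9$.

**Necessity of the second condition.** Suppose $\liminf\ell_i/\sqrt{\sigma_i}<\infty$. Then there are a constant $\beta$ and indices $0=i_0<i_1<\cdots$ such that the numbers $x_k=\frac12\sqrt{\sigma_{i_k}}$ satisfy
$$x_1\ge2,\qquad x_{k+1}\ge4x_k,\qquad\ell_{i_k}\le\beta x_k\qquad(k\ge1).$$

We build a smooth sawtooth $\bar c:\mathbb R\to[2,4]$. Let $\phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $c_0\equiv4$ and $c_k(\theta)=4-\theta/x_k$ for $k\ge1$. Define $\bar c=4$ on $(-\infty,0]$ and
$$\bar c(\theta)=\big(1-\phi(\theta-x_k)\big)c_k(\theta)+\phi(\theta-x_k)c_{k+1}(\theta)\qquad\text{on }[x_k,x_{k+1}].$$
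Both $\bar c'$ and $\bar c''$ are bounded. For $k\ge1$, we have $\bar c'=-1/x_k$ on $[x_{k-1}+1,x_k]$, while $\bar c(x_k)=3$ and $\bar c(x_k+1)\ge\frac72$.

Take one state with the wait action and terminating actions of costs $1$ and $5$. Let $M=\max\{\beta,1+\sup|\bar c'|\}$. For scalar $\theta$, set $h=M\theta$ and give the costlier action conditional probability $(\bar c(\theta)-1)/4\in[\frac14,\frac34]$. Assumption 2 holds, and $J=-\bar c$. Here $V^\theta_\gamma=-\rho\bar c$ and $d^\theta_\gamma=1/\rho$, so (1) gives
$$\hat\nabla(\theta,\gamma_i)=-\bar c'(\theta)+\bar c(\theta)(1-\rho)h'(\theta),\qquad\rho=\frac1{1+e^{h(\theta)-\ell_i}}.\tag{8}$$
On $[x_{k-1}+1,x_k]$, this is at least $1/x_k$. On $[x_k,x_k+1]$, if $i\le i_k$, then $h(\theta)\ge\ell_i$ and $\rho\le\frac12$, so it is at least $M-\sup|\bar c'|\ge1$.

Start at $\theta_0=1$. We show by induction that some iterate with index at most $i_k$ is at least $x_k+1$. This holds for $k=0$. If it held for $k-1$ but not for $k$, the iterates would increase at speed at least $1/x_k$ from index $i_{k-1}$ to index $i_k$. This would give the contradiction
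$$\theta_{i_k}\ge1+\frac{4(x_k^2-x_{k-1}^2)}{x_k}>x_k+1.$$
The iterates therefore cross every interval $[x_k,x_k+1]$, with steps tending to zero. Since $\bar c$ rises by at least $\frac12$ across each one, $J(\theta_i)$ does not converge and $\limsup|\nabla J(\theta_i)|\ge\frac12$. ∎

For $\alpha_i=(i+1)^{-p}$ with $\frac12<p\le1$, no polynomial decay of $1-\gamma_i$ satisfies the criterion. For $p<1$, the schedule $1-\gamma_i=\exp(-i^b)$ satisfies it exactly when $b>1-p$. A rule that observes the episode length can be less aggressive: by Lemma 2, choosing $1-\gamma_i\le\sqrt{\alpha_i}/\tau(\theta_i)$ gives $\sum\alpha_i\|w_i\|^2<\infty$, and hence (4).

## 6 Convergence for Tabular Policies

We now ask which MDPs tolerate slow annealing. Throughout this section, policies are tabular softmax and $d_0$ is positive at every state.

Let $J^*=\sup_\theta J(\theta)$ and $V^*(s)=\sup_\theta V^\theta_1(s)$. These suprema involve only terminating policies, and may be smaller than the optimum over all policies (Bertsekas and Yu, 2016; Lee and Ryu, 2025). An action is *suboptimal* if $r(s,a)+(PV^*)(s,a)<V^*(s)$. A *stalling state* is a nonterminal state that is recurrent under some deterministic policy.

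A schedule is *gradual* if every $\gamma_i<1$ and
$$\sum_i\frac{(\ell_{i+1}-\ell_i)^2}{\alpha_i}<\infty.$$
For example, $\alpha_i=(i+1)^{-p}$ and $1-\gamma_i=(i+1)^{-b}$ form a gradual schedule for all $\frac12<p<1$ and $b>0$.

The difficulty is that raising the discount factor can lower a value by an amount of order $\ell_{i+1}-\ell_i$, which is not summable. The next lemma shows that, up to a small remainder, this happens only where the parameter gradient is large enough to compensate.

**Lemma 3.** *Fix $s$, put $u=\ln\frac\gamma{1-\gamma}$, and let $F(\theta,u)=V^\theta_\gamma(s)$. Then $F$ has bounded Hessian in $(\theta,u)$. There are $C,\eta>0$ such that, for all $\theta$ and all $u\ge C$,*
$$|\partial_uF|\le C\|\nabla_\theta F\|+Ce^{-\eta u}.$$

*Proof.* Apply Lemma 1 with $g=r$. Let $j$ range over the pairs $(f,B)$ with $D_j>0$; the other pairs have $N_j=0$. Cancelling common factors gives
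$$F=\sum_j\omega_jv_j,\qquad\omega_j\propto D_je^{\chi_j\cdot\theta-k_ju},\qquad\sum_j\omega_j=1.$$
Here $v_j=N_j/D_j$, $k_j=|B|$, and $\chi_j$ is the indicator of the state-action pairs used by $f$. Thus $F$ is a linear function of a softmax of affine functions, so its Hessian is bounded.

For a nonempty set $I$ of indices, let $\operatorname{osc}_I(\xi)$ be the maximum minus the minimum of $\chi_j\cdot\xi-k_j$ over $j\in I$. Call $I$ *balanced* if $\operatorname{osc}_I$ vanishes somewhere, and in that case fix a zero $\xi_I$. If $I$ is not balanced, the vector $(k_j)_{j\in I}$ lies outside the linear subspace of vectors of the form $(\chi_j\cdot\xi+y)_{j\in I}$. It has positive distance from that subspace, so $\inf_\xi\operatorname{osc}_I(\xi)>0$. Choose $\eta>0$ with $2\eta$ smaller than all of these finitely many infima.

Given $(\theta,u)$, take $I=\{j:\omega_j\ge e^{-\eta u}\}$. For $u$ above a constant, $I$ is nonempty and
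$$\operatorname{osc}_I(\theta/u)\le\eta+\frac1u\max_{j,j'}\ln\frac{D_j}{D_{j'}}\le2\eta.$$
Hence $I$ is balanced. Let $y_I$ be the common value of $\chi_j\cdot\xi_I-k_j$ on $I$. Differentiating in the direction $(\xi_I,1)$ gives
$$\xi_I\cdot\nabla_\theta F+\partial_uF=\sum_j\omega_j(v_j-F)(\chi_j\cdot\xi_I-k_j-y_I).$$
The terms with $j\in I$ vanish, and the others have $\omega_j<e^{-\eta u}$. There are finitely many $\xi_I$, so the bound follows. ∎

**Lemma 4.** *Suppose that the schedule is gradual, or that $r\ge0$, or that $\gamma_i\equiv1$. There is a summable sequence $\delta_i\ge0$, independent of $\theta_0$, such that $V_{i+1}\ge V_i-\delta_i$. Consequently, $V_i$ converges to some $U$. The limiting advantage $A:=r+PU-U$ satisfies $A\le0$, and $U\ge V^*$.*

*Proof.* The derivative of $V^\theta_\gamma(s)$ with respect to $\theta(s',a)$ is
$$(I-\gamma P_{\pi_\theta})^{-1}(s,s')\,\pi_\theta(a|s')A^\theta_\gamma(s',a).$$
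Also, $d^\theta(s')\ge d_0(s)(I-\gamma P_{\pi_\theta})^{-1}(s,s')$. Comparing with (3) gives
$$\nabla V^\theta_\gamma(s)\cdot\hat\nabla(\theta,\gamma)\ge d_0(s)\|\nabla V^\theta_\gamma(s)\|^2.$$
If $r\ge0$ or $\gamma_i\equiv1$, updating the discount factor cannot lower a value, so we may take $\delta_i=LG^2\alpha_i^2/2$.

For a gradual schedule and large $i$, let $\nu_i=u_{i+1}-u_i\le2(\ell_{i+1}-\ell_i)$. By Lemma 3 and Taylor's theorem,
$$V_{i+1}(s)-V_i(s)\ge\alpha_id_0(s)\|\nabla_\theta F\|^2-C\nu_i\|\nabla_\theta F\|-C\nu_ie^{-\eta u_i}-O(\alpha_i^2+\nu_i^2).$$
The first two terms together are at least $-C^2\nu_i^2/(4d_0(s)\alpha_i)$, which is summable. The third is summable by comparison with $\int e^{-\eta u}du$, and the last is summable too. For the finitely many remaining $i$, take $\delta_i=2V_{\max}$. In every case $V_i$ is bounded, so it converges, and $A_i\to A$.

To prove $A\le0$, we adapt an argument of Agarwal et al. (2021), which Laroche and Tachet des Combes (2021) extended to general state weights. Fix a state and omit it from the notation. Suppose $A(a^+)>0$. Put $\beta_i=\alpha_i\mu_i(a^+)$ and $z_i(a)=\theta_i(a)-\theta_i(a^+)$. Then
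$$\theta_{i+1}(a)-\theta_i(a)=\beta_ie^{z_i(a)}A_i(a).$$
The logits have constant sum and bounded increments, and $\theta_i(a^+)$ is eventually increasing.

Suppose first that $\sum\beta_i<\infty$. A logit moves by $O(\beta_i)$ while it is at most $\theta_i(a^+)$, so every logit is bounded below. Since their sum is constant, all are bounded. Then $\mu_i(a^+)$ is bounded away from zero, contradicting $\sum\alpha_i=\infty$.

Hence $\sum\beta_i=\infty$ and $\theta_i(a^+)\to\infty$. If $A(a)<0$, then $z_i(a)\to-\infty$. If $A(a)=0$, then for large $i$, $z_i(a)$ decreases whenever it is nonpositive. So it is either eventually nonpositive or eventually positive. Let $\mathcal H$ be the set of actions with $A(a)=0$ and $z_i(a)$ eventually positive. Their logits tend to $+\infty$. Every action outside $\mathcal H$ has increment at least $-o(\beta_i)$, and $a^+$ has increment $(A(a^+)+o(1))\beta_i$. The sum of the logits outside $\mathcal H$ therefore also tends to $+\infty$, contradicting the constant total.

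Thus $U\ge r_{\pi_\theta}+P_{\pi_\theta}U$ for every $\theta$. Iterating gives $U\ge V^\theta_1$. ∎

When $\gamma_i\equiv1$, we also have $U\le V^*$. The lemma therefore implies the familiar facts $r+PV^*\le V^*$ and $J^*=d_0\cdot V^*$.

**Theorem 3.** *Use tabular softmax policies, with $d_0$ positive at every state.*

*(a) Suppose that $r\ge0$, or that the schedule is gradual and $V^*>0$ at every stalling state. Then $J(\theta_i)\to J^*$ and $\nabla J(\theta_i)\to0$ from every $\theta_0$.*

*(b) Suppose that the schedule is gradual, $V^*<0$ at some stalling state, and every state has a suboptimal action. Then $J(\theta_i)\not\to J^*$ for all $\theta_0$ in a nonempty open set.*

*Proof.* (a) By (1),
$$J(\theta_i)=\gamma_i\,d_0\cdot V_i+(1-\gamma_i)\sum_sd^{\theta_i}(s)V_i(s).$$
If $r\ge0$, the last sum is nonnegative. In the other case, its terms at stalling states are eventually positive, since $U\ge V^*$. Every other state $s$ is transient under every $f$, so Lemma 1, applied to the indicator of $s$, bounds $d^\theta(s)$ uniformly in $\theta$. These states contribute $O(1-\gamma_i)$. In both cases, $\liminf J(\theta_i)\ge d_0\cdot U\ge J^*$. Finally, smoothness gives $\|\nabla J\|^2\le2L(J^*-J)$.

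(b) Let $s^\circ$ be recurrent under $f$, with $V^*(s^\circ)=-3\varepsilon<0$. By Assumption 1, $r_f$ vanishes on the recurrent class of $s^\circ$, so $f$ has discounted value zero there. Choose $m$ with $\sum_{i\ge m}\delta_i<\varepsilon$. We have $\|\theta_m-\theta_0\|\le G\sigma_m$, and values are continuous in the policy at $\gamma_m<1$. Hence $V_m(s^\circ)>-\varepsilon$ whenever $\pi_{\theta_0}$ is close enough to $f$. For such $\theta_0$, Lemma 4 gives $U(s^\circ)>V^*(s^\circ)$, and so $\zeta:=d_0\cdot U-J^*>0$.

For any $W:\mathcal S\to\mathbb R$, telescoping along an episode gives
$$d_0\cdot W-J(\theta)=\sum_{s,a}\mu^\theta(s,a)\big(W(s)-r(s,a)-(PW)(s,a)\big).\tag{9}$$
Let $\mathcal N=\{(s,a):A(s,a)<0\}$. Taking $W=U$ shows that $\sum_{\mathcal N}\mu_i|A|\ge\zeta$. For large $i$, we have $A_i\le A/2$ on $\mathcal N$. By (3),
$$\sum_{(s,a)\in\mathcal N}\theta_i(s,a)\le O(1)-\frac\zeta2\sigma_i.\tag{10}$$

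Suppose that $J(\theta_i)\to J^*$. Choose a suboptimal action $b_s$ at each state $s$. With $W=V^*$, every term in (9) is nonnegative, so $\mu_i(s,b_s)\to0$. Any logit at $s$ therefore moves by $o(\alpha_i)$ while it is at most $\theta_i(s,b_s)$. In particular, $\theta_i(s,b_s)=o(\sigma_i)$. For any other action, summing its increments since the last time its logit exceeded that of $b_s$, or since the start, gives $\theta_i(s,a)\ge-o(\sigma_i)$. This contradicts (10). ∎

Paying a constant bonus at termination leaves $\nabla J$ unchanged and raises $V^*$ by that constant. Any bonus larger than $V_{\max}$ therefore makes every gradual schedule globally convergent for tabular policies. This remedy does not extend to shared parameters.

**Example 2.** Suppose $\ell_i\le C+\beta\sigma_i$ with $\beta>0$, and let $M=8(\beta+2)$. Take three equally likely initial states $j=0,1,2$. Each has the wait action and two terminating actions, with rewards $0$ and $1$. For scalar $\theta$, put $\varphi_j=\theta+2\pi j/3$. Let the log-odds of waiting and the conditional probability of reward $1$ be
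$$h_j=\theta+M\sin\varphi_j,\qquad R_j=\tfrac12+\tfrac18\sin\theta-\tfrac14\cos\varphi_j.$$
Then $J=\frac12+\frac18\sin\theta$ and $\frac13\sum_jR_jh_j'=J-M/8$. As in (8),
$$\hat\nabla(\theta,\gamma_i)=\frac13\sum_j\big(R_j'-R_j(1-\rho_j)h_j'\big)\ge\frac M8-1-(M+1)e^{\ell_i+M-\theta}.$$
From $\theta_0=C+M+\ln(M+1)$, induction gives $\theta_i\ge\theta_0+\beta\sigma_i$. The steps tend to zero, so $J(\theta_i)$ oscillates forever, although all rewards are nonnegative.

## 7 Conclusions

Without a time limit, the bias of the discounted approximation is controlled by $(1-\gamma)\tau(\theta)$, and the method itself can make $\tau$ grow exponentially. Theorem 2 identifies the nondecreasing schedules that always overcome this growth, and Theorem 1 shows what a tabular agent can learn under a schedule that does not. Theorem 3 shows that, apart from degenerate cases, gradual annealing is globally convergent for tabular policies exactly when the optimal value is positive wherever the agent could stall.

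All of these results concern exact expected updates. We have not treated sampled updates, or the boundary case of Theorem 3 in which some rewards are negative and the smallest optimal value among stalling states is zero.
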